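# The Price of Abstraction Selection in Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with a fixed dataset and several candidate state abstractions must choose one without knowing how accurate any of them is. For two nested candidates, Jiang, Kulesza and Singh (2015) bounded the resulting loss by $\tilde O(H^3\,\mathrm{Appr}+H^4/\sqrt n)$. Here $H$ is the effective horizon, and $\mathrm{Appr}$ and $n$ are the approximation error and smallest visit count of the better candidate. We give an algorithm with loss $\tilde O(H^2\,\mathrm{Appr}+H^{3/2}/\sqrt n)$ for any number of nested candidates. Neither exponent can be lowered. Compared with knowing the best abstraction, selection therefore costs a constant factor in estimation error and a factor $H$ in approximation error. A policy with memory reduces the latter factor to the logarithm of the ratio between the two errors, when that is smaller, and we prove a matching lower bound. The same selection algorithm also has a guarantee for candidates that are not nested.

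## 1. Introduction

This paper studies reinforcement learning (RL) in a large state space when the data are limited and an expert has proposed several ways of aggregating states. A fine abstraction can describe the domain more faithfully, while a coarse one pools more samples. The visit counts are observed but the approximation errors are not, so the trade-off has to be resolved from data.

Jiang, Kulesza and Singh (2015), henceforth JKS, gave a finite-sample guarantee for this problem that depends only on the best candidate and is polynomial in the horizon $H$. Their main theorem treats two abstractions, one refining the other. Their extension to longer chains requires a constant number of candidates and leaves the polynomial unspecified. Later work has treated general function classes under coverage assumptions (Xie & Jiang, 2021; Lee et al., 2022), and has found the optimal horizon dependence when the representation is known (Azar et al., 2013; Agarwal et al., 2020; Zurek & Chen, 2024). To our knowledge, none of it determines the cost of having to select an abstraction.

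We determine that cost for chains of any length. First, we give a selection rule that saves a factor $H^{5/2}$ on the estimation term of JKS and a factor $H$ on the approximation term of the coarser candidate. Its estimation term is the tabular minimax rate for the best abstraction. Second, we show that the remaining approximation term $H^2\,\mathrm{Appr}$ is unavoidable, although $H\,\mathrm{Appr}$ is attainable with a known abstraction. Third, we show that most of this gap can be closed by a policy that monitors its own actions and falls back on coarser abstractions, and we identify the logarithmic factor that must remain.

JKS also asked for a relaxation of the refinement assumption. Our rule applies to arbitrary candidates, with a bound that uses the visit counts of their pairwise common refinements.

Section 2 sets up the problem, and Section 3 gives the benchmark for a known abstraction. Section 4 presents the algorithms, their guarantees and the lower bounds. Section 5 discusses earlier work and Section 6 concludes.

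## 2. Preliminaries

### 2.1. Markov Decision Processes

Let $M=\langle S,A,P,R,\gamma\rangle$ be a finite MDP with random rewards in $[0,1]$ and $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$. Policies may be randomized and history-dependent unless stated otherwise. The value of $\pi$ is $V^\pi$, and the optimal value functions are $V^*$ and $Q^*$. All Q-functions below take values in $[0,H]$.

For a Q-function $Q$, let $V_Q(s)=\max_aQ(s,a)$ and define its *gap* $g_Q(s,a)=V_Q(s)-Q(s,a)\ge0$. With $g^*=g_{Q^*}$, telescoping gives the standard identity

$$V^*(s)-V^\pi(s)=\mathbb E^\pi_s\sum_{t\ge0}\gamma^tg^*(s_t,a_t).\tag{1}$$

We call this the *regret* of $\pi$ from $s$. Its maximum over $s$ is $\mathrm{Loss}(\pi)$.

### 2.2. Abstractions, Data and Models

An abstraction $h$ is a map defined on $S$. A *cell* of $h$ is a set $h^{-1}(x)\times\{a\}$ with $x\in h(S)$ and $a\in A$. The common refinement $h\vee h'$ maps $s$ to $(h(s),h'(s))$.

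**Data.** The dataset $D$ consists of independent tuples $(s,a,r,s')$. The pair $(s,a)$ is drawn from a fully supported distribution $p$, and $(r,s')$ is drawn from $M$. Let $n^h(D)$ be the smallest number of tuples in a cell of $h$.

**Model.** The operator $B_D^h$ assigns to each cell of $h$ the average of $r+\gamma V_Q(s')$ over its tuples, and zero if it has none. It is a $\gamma$-contraction. Its fixed point is the optimal Q-function of the empirical abstract model. Let $\mathrm{Loss}(h,D)$ be the loss of the corresponding greedy policy.

**Approximation error.** Let $P_h(s,a)$ be the law of $h(s')$ given $(s,a)$. Let $\epsilon_R^h$ be the largest distance between $R(s,a)$ and its $p$-weighted average over the cell of $(s,a)$. Define $\epsilon_T^h$ in the same way for $P_h(s,a)$, in $\ell_1$ distance. As in JKS,

$$\mathrm{Appr}(h)=\epsilon_R^h+\gamma H\epsilon_T^h/2 .$$

### 2.3. Problem Statement

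We are given candidates $h_1,\dots,h_K$ and $\delta\in(0,1)$. Put

$$n_k=\min_{i,j\le k}n^{h_i\vee h_j}(D),\qquad S_k=\max_{i,j\le k}|(h_i\vee h_j)(S)|,\qquad L_k=\log\frac{84k^3S_k|A|H^3}{\delta}.$$

The two errors of candidate $k$, on the scale of values, are

$$b_k=H\,\mathrm{Appr}(h_k),\qquad e_k=\sqrt{H^3L_k/n_k}.$$

The $e_k$ are observed and nondecreasing. The $b_k$ are unknown and need not be monotone. Our sharp results use the assumption of JKS.

**Assumption 1.** Each $h_k$ with $k\ge2$ refines $h_{k-1}$.

Under it, $n_k=n^{h_k}(D)$ and $S_k=|h_k(S)|$. Once duplicates are removed we also have $k\le S_k$, so $L_k=O(\log(2|h_k(S)||A|H/\delta))$ whatever the value of $K$.

Throughout, $C$ denotes an absolute constant. The constants in our proofs are large and have not been optimized.

## 3. The Loss of a Known Abstraction

The following bound is the benchmark for selection.

**Proposition 1.** *With probability at least $1-\delta$, $\mathrm{Loss}(h_k,D)\le C(b_k+e_k)$ for all $k$.*

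This combines known rates: the approximation term for approximate bisimulations (Jiang, 2018) and the estimation term for tabular certainty equivalence (Agarwal et al., 2020; Zurek & Chen, 2024). It also follows from our lemmas in Section 4.2. The order $H^{3/2}/\sqrt n$ is optimal up to logarithms even for a single exact abstraction (Azar et al., 2013; Sidford et al., 2018).

An agent who knew the $b_k$ could thus guarantee $C\min_k(b_k+e_k)$. We ask how close one can come without that knowledge.

## 4. Proposed Algorithms and Theoretical Analysis

We first define the statistics used for selection.

**Definition 1.** For a Q-function $Q$, let $d_Q=r+\gamma V_Q(s')-Q(s,a)\in[-H,H]$. With $Q$ held fixed, set

$$\xi_Q(s,a)=\mathbb E[d_Q\mid s,a],\qquad \sigma_Q(s,a)=\mathbb E[d_Q^2\mid s,a]+8H.$$

For a cell $c$, let $\hat\xi_Q(c)$ and $\hat\sigma_Q(c)$ be the averages of $d_Q$ and $d_Q^2+8H$ over the tuples in $c$. Let $\xi_Q(c)$ and $\sigma_Q(c)$ be the averages of $\xi_Q(s,a)$ and $\sigma_Q(s,a)$ over the same tuples.

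Let $Q_k$ be the fixed point of $B_D^{h_k}$, and abbreviate the subscript $Q_k$ to $k$. Put $\lambda_k=e_k/H^2$. Call $k$ *usable* if $e_k\le H/320$.

**Algorithm 1** (Select)

1. Discard the candidates that are not usable. If none remains, output $\hat k=1$.
2. For each usable $k$, compute the score
$$z_k=e_k+H\max_{j\text{ usable}}\ \max_{c\text{ cell of }h_k\vee h_j}\Big(|\hat\xi_k(c)|-9\lambda_{\max(k,j)}\,\hat\sigma_k(c)\Big)_+ .$$
3. Let $z=\min_kz_k$. Output the smallest $\hat k$ with $z_{\hat k}\le3z$.

The algorithm solves each abstract model once and makes one pass over the data for each pair of candidates.

### 4.1. Intuition

As in JKS, a candidate is judged by its Bellman residual on finer cells. There are three differences.

First, the tolerance in each cell grows with the second moment of $d_Q$ there. That moment can be of order $H^2$ in one cell. For an accurate $Q$, however, its discounted sum along an entire trajectory is also only $O(H^2)$ in expectation. The tolerances therefore add up to $O(\lambda_kH^2)=O(e_k)$.

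Second, the score records how far the tolerance is exceeded. This lets us compare the output directly with any candidate, so errors do not compound along the chain.

Third, near-ties go to the coarser candidate. Suppose $h_\ell$ is accurate. A Q-function coarser than $h_\ell$ has an almost constant residual within each cell of $h_\ell$, so testing cell averages controls its residual at every state. A finer Q-function has no such protection, and acting greedily on it can cost another factor $H$. The factor 3 ensures that we pass over $h_\ell$ only when $b_\ell>e_\ell$.

### 4.2. Theoretical Analysis

**Theorem 1.** *With probability at least $1-\delta$, the output of Algorithm 1 satisfies the following for every $\ell$.*

*(i) For arbitrary candidates,*

$$\|Q_{\hat k}-Q^*\|_\infty\le C(b_\ell+e_\ell),\qquad \mathrm{Loss}(h_{\hat k},D)\le CH(b_\ell+e_\ell).$$

*(ii) Under Assumption 1, $\mathrm{Loss}(h_{\hat k},D)$ is at most $Ce_\ell$ if $b_\ell\le e_\ell$, and at most $CHb_\ell$ otherwise. In particular,*

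$$\mathrm{Loss}(h_{\hat k},D)\le C\min_\ell\left\{\frac{\mathrm{Appr}(h_\ell)}{(1-\gamma)^2}+\sqrt{\frac{L_\ell}{(1-\gamma)^3\,n^{h_\ell}(D)}}\right\}.\tag{2}$$

For comparison, Theorem 2 of JKS treats $K=2$ under the same data model and loss. Up to constants and logarithms, its bound is

$$\min\big\{H^3\mathrm{Appr}(h_1)+H^4/\sqrt{n_1},\ \ H^2\mathrm{Appr}(h_2)+H^4/\sqrt{n_2}\big\}.$$

The proof uses three lemmas, established in Appendices A and B.

**Lemma 1.** *With probability at least $1-\delta$, for all usable $k,j$ and all cells $c$ of $h_k\vee h_j$,*

$$|\hat\xi_k(c)-\xi_k(c)|\le\lambda_{\max(k,j)}\hat\sigma_k(c),\qquad \tfrac12\sigma_k(c)\le\hat\sigma_k(c)\le2\sigma_k(c).$$

Say that $Q$ is *$(\beta,\theta)$-consistent* in an MDP if $|\xi_Q|\le\beta/H+\theta\sigma_Q$ at every state-action pair.

**Lemma 2.** *Let $\beta\ge0$, $0\le\theta\le1/(8H)$ and $\rho\ge2\beta+20\theta H^2$.*

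*(a) Run any policy $\pi$ from $s$. Let $F_0,F_1,\dots$ be $(\beta,\theta)$-consistent Q-functions, with $F_t$ determined by the history through $s_t$. If $\sum_t\|F_{t+1}-F_t\|_\infty\le J$ on every trajectory, then*

$$\Big|V^\pi(s)-V_{F_0}(s)+\mathbb E_s^\pi\sum_t\gamma^tg_{F_t}(s_t,a_t)\Big|\le\rho+2J.$$

*(b) If $Q$ is $(\beta,\theta)$-consistent, then $\|Q-Q^*\|_\infty\le\rho$, and for all $\pi$ and $s$,*

$$\Big|V^*(s)-V^\pi(s)-\mathbb E_s^\pi\sum_t\gamma^tg_Q(s_t,a_t)\Big|\le2\rho .$$

Call $\ell$ *relevant* if it is usable and $b_\ell\le H$. Losses and Q-function errors never exceed $H$, so all our upper bounds hold trivially for any other $\ell$.

**Lemma 3.** *On the event of Lemma 1, for relevant $\ell$ and usable $k,j$:*

*(a) $z_\ell\le e_\ell+2b_\ell$.*

*(b) $\|Q_k-Q_j\|_\infty\le1000\max(z_k,z_j)$.*

*(c) If $k\le\ell$ and $h_\ell$ refines $h_k$ (which includes $k=\ell$), then $Q_k$ is $(z_k+2b_\ell,\,40\lambda_\ell)$-consistent in $M$. Hence Lemma 2 applies with $\rho=2z_k+800(b_\ell+e_\ell)$.*

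*Proof of Proposition 1 and Theorem 1.* Work on the event of Lemma 1. Fix a relevant $\ell$ and put $\Delta=b_\ell+e_\ell$. Lemma 3(a) gives $z_\ell\le2\Delta$, so $z_{\hat k}\le6\Delta$.

By Lemma 3(c), Lemma 2(b) applies to $Q_\ell$ with $\rho=804\Delta$. A greedy policy has zero gap, so $\mathrm{Loss}(h_\ell,D)\le1608\Delta$. This proves Proposition 1. Using Lemma 3(b) as well,

$$\|Q_{\hat k}-Q^*\|_\infty\le\|Q_{\hat k}-Q_\ell\|_\infty+\|Q_\ell-Q^*\|_\infty\le6804\Delta .$$

An action greedy for $Q_{\hat k}$ has $g^*\le2\|Q_{\hat k}-Q^*\|_\infty$, so (1) gives part (i).

For part (ii), we claim that

$$\hat k>\ell\quad\Longrightarrow\quad z\ge e_\ell\ \text{ and }\ b_\ell>e_\ell .\tag{3}$$

Every minimizer of the score has index at least $\hat k$. Since $z_k\ge e_k$ and the $e_k$ are nondecreasing, $\hat k>\ell$ implies $z\ge e_\ell$. Since $\ell$ was passed over, $e_\ell+2b_\ell\ge z_\ell>3z\ge3e_\ell$. This proves (3).

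If $b_\ell\le e_\ell$, then $\hat k\le\ell$ by (3). Lemmas 3(c) and 2(b) now apply to $Q_{\hat k}$ itself, and bound the loss by $2(12+800)\Delta\le3248e_\ell$. If $b_\ell>e_\ell$, use part (i) with $\Delta\le2b_\ell$. □

### 4.3. Extension to Policies with Memory

The extra factor $H$ arises when a fine model keeps recommending an action that an accurate coarse model regards as slightly wasteful. A policy can notice this while it runs, by adding up the gaps that coarser models assign to its actions.

**Algorithm 2** (Select and fall back)

1. Compute the scores of Algorithm 1. If no candidate is usable, act arbitrarily.
2. For $i\ge1$, let $w_i=3^iz$, and let $k_i$ be the smallest $k$ with $z_k\le w_i$. Thus $\hat k=k_1\ge k_2\ge\cdots$.
3. During execution, maintain $G_i(t)=\sum_{u<t}\gamma^ug_{k_i}(s_u,a_u)$.
4. The *level* at time $t$ is the largest $i$ with $G_i(t)>10^5\,i\,w_i$, or 1 if there is none. At level $i$, act greedily for $Q_{k_i}$.

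The level never decreases. Since $G_i\le H^2$, only $O(\log(2+H^2/z))$ counters are needed. The policy fits no new model during execution and does not observe rewards.

**Theorem 2.** *Under Assumption 1, with probability at least $1-\delta$, the policy $\hat\pi$ of Algorithm 2 satisfies*

$$\mathrm{Loss}(\hat\pi)\le C\min_\ell\Big\{e_\ell+b_\ell\,\min\big\{H,\ \log(2+b_\ell/e_\ell)\big\}\Big\}.$$

The counters limit the harm done by models that are too fine. The main task in the proof, given in Appendix C, is to show that the policy rarely falls back on a model that is too coarse.

### 4.4. Lower Bounds

The next theorem applies to every learner, whether or not it uses certainty equivalence.

**Theorem 3.** *Let $\gamma\ge1/2$, $0<b\le1$ and $0<\eta\le b/32$, and let $N$ be the dataset size. There are a distribution $p$, nested abstractions $h_1,h_2$, and MDPs $M_0,M_1$ with four states and two actions such that:*

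- *$b_2=0$ in $M_0$, and $b/4\le b_1\le b/2$ in both MDPs.*
- *Any learner with loss at most $\eta$ in $M_0$ with probability at least $3/4$ has, with probability at least $1/2$, loss in $M_1$ at least*
$$\frac b{64}\min\Big\{H,\ 1+\Big\lfloor\log_4\frac b{32\eta}\Big\rfloor\Big\}.$$
- *If that learner outputs stationary policies, even randomized ones, the lower bound becomes $Hb/32$.*

The proof is in Appendix D. In the construction, $n_1$ and $n_2$ are both at least $N/10$ with probability tending to one as $N$ grows. For fixed $\delta\le0.1$, this has two consequences.

First, suppose a learner guarantees loss $\min_\ell\{\kappa\,\mathrm{Appr}(h_\ell)+f(n_\ell)\}$ on these problems, where $f$ may depend on $H$ and $f(n)\to0$. Letting $N$ grow makes $\eta$ arbitrarily small and forces $\kappa\ge H^2/32$. Together with the tabular lower bound cited in Section 3, this shows that both horizon exponents in (2) are optimal.

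Second, $e_1$ and $e_2$ are of the same order. A learner that attains $O(e_2)$ when $h_2$ is exact therefore has $\eta=O(e_1)$. Throughout the range $Ce_1\le b\le1$, it must lose $\Omega(Hb_1)$ with stationary policies, and $\Omega(b_1\min\{H,\log(2+b_1/e_1)\})$ with arbitrary ones. These match Theorems 1(ii) and 2 up to constants.

Finally, the pairwise counts in Theorem 1(i) cannot be replaced by individual counts. Take four absorbing states $\{0,1\}^2$ and actions $\{0,1\}$, and let $h_1,h_2$ be the coordinates. In the $i$th of two MDPs the reward is $\mathbf 1\{a=h_i(s)\}$, so $h_i$ is exact. Give the off-diagonal states total sampling probability $1/(4N)$, and spread the rest uniformly. Both individual counts are then of order $N$. Yet the two datasets can be coupled to agree with probability at least $3/4$, and from $(0,1)$ every policy has regret at least $1/2$ in one of the MDPs.

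## 5. Related Work

Table 1 compares the guarantees in the setting of this paper.

*Table 1. Coefficients in the loss bound, omitting constants and the logarithm in the estimation term.*

| Result | Candidates | Coefficient of $\mathrm{Appr}$ | Coefficient of $1/\sqrt n$ |
|---|---|---|---|
| Known abstraction | one | $H$ | $H^{3/2}$ |
| JKS, Theorem 2 | two, nested | $H^3$ ($H^2$ for the finer) | $H^4$ |
| JKS, Theorem 3 | constant number, nested | $\mathrm{poly}(H)$ | $\mathrm{poly}(H)$ |
| **Theorem 1(ii)** | any number, nested | $H^2$ | $H^{3/2}$ |
| **Theorem 2** (memory) | any number, nested | $H\min\{H,\log(2+b/e)\}$ | $H^{3/2}$ |
| **Theorem 1(i)** | arbitrary | $H^2$ | $H^{5/2}$, pairwise counts |

### 5.1. Selection by Testing and Comparison

Hallak et al. (2013) gave asymptotic guarantees for identifying an exact abstraction. Testing a coarse Q-function against a finer Bellman operator is the idea of JKS. Our score has the form introduced by Goldenshluger and Lepski (2011), and Su et al. (2020) applied Lepski's principle to off-policy evaluation. Such methods select estimates. Turning an estimate into a policy by the usual greedy bound would give only the rate in Theorem 1(i).

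Testing on a common refinement is the idea behind BVFT (Xie & Jiang, 2021). That algorithm handles arbitrary Q-functions under a concentrability assumption, at rate $N^{-1/4}$. ModBE (Lee et al., 2022) attains rate $N^{-1/2}$ for nested function classes under concentrability. Its misspecified bound measures each class against Bellman backups of the largest class. Lee et al. also discuss the necessity of nestedness. Van der Laan et al. (2026) prove oracle inequalities for selecting the Q-function of a fixed policy. These works allow more general candidates than ours and use distribution-weighted criteria.

### 5.2. Optimal Dependence on the Horizon

The $H^{3/2}$ rate rests on the total-variance argument of Azar et al. (2013). Lemma 1 adapts the leave-one-out construction of Agarwal et al. (2020).

The closest recent work is by Xi and Xie (2026). They combine an empirical Bernstein test of the Bellman residual with a residual-dependent total-variance inequality, and Lemma 2 extends an inequality of that kind to Q-functions that change along the trajectory. Their $H^{3/2}$ guarantee assumes realizability and a generative model. For offline data and general function classes they prove a lower bound of order $H^2/\sqrt N$, so the rate in (2) must exploit the structure of abstractions.

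### 5.3. Policies with Memory

Non-stationary policies save a horizon factor in approximate dynamic programming (Scherrer & Lesner, 2012). Ghosh et al. (2022) argue for adaptive offline policies on Bayesian grounds. Reverting to a baseline when a budget runs out is familiar from conservative exploration (Wu et al., 2016; Garcelon et al., 2020). In Algorithm 2 no baseline is known to be good, so the budgets must work for all candidates at once.

## 6. Conclusion

For nested abstractions, selection preserves the minimax estimation rate of the best candidate. When approximation error dominates, selection multiplies it by $H$ for stationary policies and by $\min\{H,\log(2+b/e)\}$ for policies with memory. Both factors are necessary for $Ce\le b\le1$. We have not determined whether the logarithmic factor is necessary when $b$ is much larger than one, or whether the coefficient $H^{5/2}$ is optimal for non-nested candidates.

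## A. Proof of Lemma 1

Condition on all sampled state-action pairs. The counts are then fixed and the outcomes $(r,s')$ are independent. Fix usable $k,j$ and a cell $c$ of $h_k\vee h_j$. Write $m=\max(k,j)$ and $\lambda=\lambda_m$, so that $\lambda H\le1/320$ and $L_m=\lambda^2Hn_m$.

**A fixed Q-function.** Suppose $Q$ is independent of the outcomes in $c$, and condition on $Q$. Let $X_1,\dots,X_n$ be the values of $d_Q$ in $c$, where $n\ge n_m$. We use $e^{x-x^2}\le1+x$ for $|x|\le1/2$, together with $e^y\le1+2y$ and $e^{-y}\le1-y/2$ for $y\in[0,1]$. They show that the exponential of each of the four sums

$$\sum_i\big(\pm\lambda(X_i-\mathbb EX_i)-\lambda^2X_i^2\big),\qquad\lambda^2\sum_i\big(X_i^2-2\mathbb EX_i^2\big),\qquad\lambda^2\sum_i\big(\tfrac12\mathbb EX_i^2-X_i^2\big)$$

has expectation at most one. By Markov's inequality, all four sums are at most $L_m\le\lambda^2Hn$, except with probability $4e^{-L_m}$. Writing $\hat\mu$ and $\mu$ for the averages of $X_i^2$ and $\mathbb EX_i^2$, we get

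$$|\hat\xi_Q(c)-\xi_Q(c)|\le\lambda(\hat\mu+H),\qquad\hat\mu\le2\mu+H,\qquad\mu\le2\hat\mu+2H.\tag{4}$$

**Locating $Q_k$.** Let $\bar Q_k$ be the fixed point of the deterministic contraction $Q\mapsto\mathbb E[B_D^{h_k}Q]$. By Hoeffding's inequality, $\|B_D^{h_k}\bar Q_k-\bar Q_k\|_\infty\le H\sqrt{L_k/n_k}$, except with probability $2S_k|A|e^{-L_k}$. Contraction then gives

$$\|Q_k-\bar Q_k\|_\infty\le H^2\sqrt{L_k/n_k}=H^{5/2}\lambda_k\le H^{5/2}\lambda.\tag{5}$$

**Removing the dependence.** Let $c'$ be the cell of $h_k$ containing $c$. For $u\in[0,H]$, let $Q^u$ be the fixed point of the operator that returns $u$ on $c'$ and $B_D^{h_k}Q$ elsewhere. Then $Q^u$ is independent of the outcomes in $c$. Outside $c'$ it differs from $Q_k$ by at most $\gamma\|Q^u-Q_k\|_\infty$. Hence $\|Q^u-Q_k\|_\infty\le|u-Q_k(c')|$.

The deterministic interval $\{u\in[0,H]:|u-\bar Q_k(c')|\le H^{5/2}\lambda\}$ has a $\lambda/4$-net with at most $5H^3$ points. Require (4) for $Q^u$ at every net point. By (5), one of these functions is within $\lambda/4$ of $Q_k$.

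Replacing that function by $Q_k$ changes $d_Q$ by at most $\lambda/2$, and $d_Q^2$ by at most $\lambda H\le1/2$. So (4) holds for $Q_k$ after adding $3\lambda/2$, $3/2$ and $3/2$ to the three right-hand sides. Since $\hat\sigma=\hat\mu+8H$ and $\sigma=\mu+8H$, the claimed inequalities follow.

**Union bound.** At most $2m$ ordered pairs have $\max(k,j)=m$. The failure probability charged to index $m$ is therefore at most

$$\big(2m\cdot S_m|A|\cdot5H^3\cdot4+2S_m|A|\big)e^{-L_m}\le\frac{\delta}{2m^2}.$$

These terms sum to less than $\delta$. □

## B. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Write $U_t=V_{F_t}$ and $f_t=F_t(s_t,a_t)$. Let $g_t$, $d_t$ and $\xi_t$ denote $g_{F_t}$, $d_{F_t}$ and $\xi_{F_t}$ evaluated at step $t$. Put

$$G=\mathbb E\sum_t\gamma^tg_t,\qquad X=\mathbb E\sum_t\gamma^t|\xi_t|.$$

We have $g_t=U_t(s_t)-\gamma U_t(s_{t+1})-r_t+d_t$, and $d_t$ has conditional mean $\xi_t$. The discounted sum of the first two terms telescopes to $U_0(s)$, up to an error of at most $J$. Hence

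$$|V^\pi(s)-U_0(s)+G|\le X+J,\qquad\text{and so}\qquad G\le U_0(s)+X+J.\tag{6}$$

Let $Y_t=r_t+\gamma U_t(s_{t+1})$. It is a convex combination of $Hr_t$ and $U_t(s_{t+1})$, so $Y_t^2\le H+\gamma U_t(s_{t+1})^2$. Also $f_t^2\ge U_t(s_t)^2-2Hg_t$. Therefore

$$d_t^2=Y_t^2-f_t^2-2f_td_t\le H+\gamma U_t(s_{t+1})^2-U_t(s_t)^2+2Hg_t-2f_td_t .$$

The squares telescope up to an error of at most $2HJ$. Using (6) and $2HU_0(s)-U_0(s)^2\le H^2$,

$$\mathbb E\sum_t\gamma^td_t^2\le H^2-U_0(s)^2+2H(J+G+X)\le2H^2+4H(X+J).$$

Consistency now yields

$$X\le\beta+\theta\big(10H^2+4H(X+J)\big)\le\rho/2+(X+J)/2 .$$

Thus $X+J\le\rho+2J$, and (6) proves (a).

For (b), take $F_t=Q$ and $J=0$. By (a), a policy whose first action is $a$ has value within $\rho$ of $Q(s,a)-\mathbb E\sum_{t\ge1}\gamma^tg_t$. The subtracted term is nonnegative, and it vanishes for the greedy continuation. Maximizing over continuations gives $|Q^*(s,a)-Q(s,a)|\le\rho$. Then $\|V^*-V_Q\|_\infty\le\rho$, and (a) gives the second claim. □

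The proof allows $r$ and $s'$ to be dependent, which we use in part (b) below.

*Proof of Lemma 3.* We start with a consequence of relevance. Let $Q$ be constant on the cells of $h_\ell$, and let $(s,a)$ and $(\tilde s,a)$ share such a cell. We claim that

$$|\xi_Q(s,a)-\xi_Q(\tilde s,a)|\le2b_\ell/H,\qquad\sigma_Q(s,a)\le2\sigma_Q(\tilde s,a).\tag{7}$$

Let $f:S\to[0,H]$ depend only on the abstract state. Comparing both pairs with their cell average, and centering $f$ at $H/2$, gives

$$|R(s,a)-R(\tilde s,a)|+\gamma\big|\mathbb E[f(s')\mid s,a]-\mathbb E[f(s')\mid\tilde s,a]\big|\le2\,\mathrm{Appr}(h_\ell).$$

Taking $f=V_Q$ proves the first claim.

For the second, let $Z=\gamma V_Q(s')-Q(s,a)$. Then $|d_Q^2-Z^2|\le2H$. As $s'$ varies, $Z^2$ ranges over an interval of length at most $2\gamma H^2$. So it equals a constant plus $2\gamma Hf(s')$ for some $f$ as above. It follows that the two values of $\sigma_Q$ differ by at most $4H+4H\,\mathrm{Appr}(h_\ell)\le8H$. Since $\sigma_Q\ge8H$, this proves (7). By averaging, (7) still holds when either pair is replaced by an average over pairs in the same cell.

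(a) Let $c$ be a cell of $h_\ell\vee h_j$, contained in the cell $c'$ of $h_\ell$. Put $\lambda=\lambda_{\max(\ell,j)}\ge\lambda_\ell$. The fixed-point equation says that $\hat\xi_\ell(c')=0$. By Lemma 1 and (7),

$$|\xi_\ell(c')|\le\lambda\hat\sigma_\ell(c')\le2\lambda\sigma_\ell(c')\le4\lambda\sigma_\ell(c)\le8\lambda\hat\sigma_\ell(c).$$

One more use of each gives $|\hat\xi_\ell(c)|\le2b_\ell/H+9\lambda\hat\sigma_\ell(c)$. Hence $z_\ell\le e_\ell+2b_\ell$.

(b) Put $m=\max(k,j)$. For every cell $c$ of $h_k\vee h_j$, the definition of the score and Lemma 1 give

$$|\xi_k(c)|\le z_k/H+10\lambda_m\hat\sigma_k(c)\le z_k/H+20\lambda_m\sigma_k(c).\tag{8}$$

Define an auxiliary MDP $M'$ on $S$ as follows. At a pair in cell $c$, choose a tuple of $D$ uniformly from $c$, and draw a fresh $(r,s')$ from $M$ at that tuple's state-action pair.

Since $Q_k$ is constant on $c$, (8) says that it is $(z_k,20\lambda_m)$-consistent in $M'$. By Lemma 2(b), it is within $2z_k+400e_m$ of the optimal Q-function of $M'$. The same argument applies to $Q_j$ with the same $M'$. As $e_m\le z_m$, the distance between $Q_k$ and $Q_j$ is at most $804\max(z_k,z_j)$.

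(c) Apply (8) with $j=\ell$. Its cells are now those of $h_\ell$, and $Q_k$ is constant on them. By (7), every $(s,a)$ satisfies

$$|\xi_k(s,a)|\le(z_k+2b_\ell)/H+40\lambda_\ell\sigma_k(s,a).$$

Usability gives $40\lambda_\ell\le1/(8H)$, as Lemma 2 requires. □

## C. Proof of Theorem 2

Fix a dataset in the event of Lemma 1 and a relevant $\ell$, and put $\Delta=b_\ell+e_\ell$. Probabilities below refer to the execution of $\hat\pi$ from an arbitrary initial state. Let $\tau_i\in[0,\infty]$ be the first time the level is at least $i$.

By Lemma 3(b),

$$\|Q_{k_i}-Q_{k_{i'}}\|_\infty\le1000w_i\qquad\text{for }i'\le i.\tag{9}$$

Thus every action taken before $\tau_i$ has $g_{k_i}\le2000w_i$.

**Step 1: two reference levels.** Let $q$ be the least $i$ with $k_i\le\ell$. If $q=1$, then $w_q=3z\le3z_\ell$. If $q>1$, then $w_{q-1}<z_\ell$. In both cases $w_q\le6\Delta$.

At every time before $\tau_q$, the counter $G_q$ is within its budget. Its increment at such a time $t$ is at most $2000\gamma^tw_q$. So on every trajectory,

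$$G_q(\tau_q)\le\min\{10^5qw_q+2000w_q,\ 2000Hw_q\}\le W:=2\cdot10^5\,w_q\min\{q,H\}.$$

Let $q'$ be the least $i$ with $w_i\ge W+\Delta$. Then $q'>q$ and $w_{q'}\le3(W+\Delta)$.

For $i\ge q'$, Lemma 3(c) shows that $Q_{k_q},\dots,Q_{k_i}$ are all $(w_i+2b_\ell,40\lambda_\ell)$-consistent. Lemma 2 therefore applies to them with $\rho=802w_i$.

**Step 2: regret up to a given level.** We claim that for $i\ge q'$, any time $u$, and any history $\mathcal F_u$ through $s_u$,

$$\mathbb E\Big[\sum_{u\le t<\tau_{i+1}}\gamma^tg^*(s_t,a_t)\ \Big|\ \mathcal F_u\Big]\le7000w_i.\tag{10}$$

Split the sum at $\tau_q$. Since $g^*\ge0$, identity (1) bounds each part by the regret of any policy that agrees with $\hat\pi$ during that part.

For the part before $\tau_q$, start at time $u$, follow $\hat\pi$ until $\tau_q$, and then act greedily for $Q_{k_q}$. This policy has $\sum_{t\ge u}\gamma^tg_{k_q}(s_t,a_t)\le W$. Apply Lemma 2(b) from $s_u$ and multiply by $\gamma^u$. This bounds the first part by $W+2\rho\le1605w_i$.

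For the second part, if it is nonempty, start at time $\max(u,\tau_q)$. Follow $\hat\pi$ until $\tau_{i+1}$, and from then on keep the last Q-function used. This policy is greedy for a sequence of consistent Q-functions. By (9), their total movement is at most $J=1000\sum_{i'\le i}w_{i'}\le1500w_i$. Lemma 2(a) and the first claim of Lemma 2(b) bound its regret by $2\rho+2J\le4604w_i$. Adding the two parts proves (10).

**Step 3: high levels are rare.** Let $i>q'$ and $u<\tau_i$. Consider the policy that follows $\hat\pi$ from time $u$ until $\tau_i$ and then acts optimally. By (10), its regret multiplied by $\gamma^u$ is at most $7000w_i$. Applying Lemma 2(b) to $Q_{k_i}$ gives

$$\mathbb E[G_i(\tau_i)-G_i(u)\mid\mathcal F_u]\le7000w_i+2\rho\le10^4w_i.\tag{11}$$

We turn this into an exponential tail by the argument of Khas'minskii (1959). Let $\nu_0=0$. For $m\ge1$, let $\nu_m$ be the first finite $t\le\tau_i$ with $G_i(t)>10^5mw_i$, or $\infty$ if there is none.

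When $\nu_m$ is finite, $G_i(\nu_m)\le10^5mw_i+2000w_i$. Reaching $\nu_{m+1}$ therefore requires a further increase of more than $9\cdot10^4w_i$ by time $\tau_i$. By (11) and Markov's inequality, this has conditional probability at most $1/9$.

If level $i$ is ever used, then $G_i(\tau_i)>10^5iw_i$, so $\nu_i$ is finite. Hence level $i$ is used with probability at most $9^{-i}$.

**Step 4: summation.** Apply (10) at time 0 to cover the levels up to $q'$. For each higher level $i$ that is used, apply it at time $\tau_i$. Then

$$\mathrm{Loss}(\hat\pi)\le7000\Big(w_{q'}+\sum_{i>q'}9^{-i}3^iz\Big)\le7000(w_{q'}+z)\le C(W+\Delta).$$

If $q=1$, then $W\le C\Delta$. If $q>1$, then $\hat k>\ell$, and (3) gives $z\ge e_\ell$ and $\Delta\le2b_\ell$. In that case $3^q=w_q/z\le12b_\ell/e_\ell$, so

$$W\le Cb_\ell\min\{H,\log(2+b_\ell/e_\ell)\}.$$

The theorem follows in both cases. □

## D. Proof of Theorem 3

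**Construction.** The states are $u$, $u'$, *good* and *plain*. The actions are *pay* and *quit*. In both MDPs the reward is deterministic:

$$R(s,a)=\frac12+\frac b{2H}\mathbf 1\{s=\text{good}\}-\frac b{16}\mathbf 1\{a=\text{pay}\}.$$

The states good and plain are absorbing. In $M_0$, at either $u$ or $u'$, quitting leads to plain. Paying leads to good with probability $1/2$ and otherwise leaves the state unchanged. The MDP $M_1$ differs only in that $u'$ is absorbing under both actions.

Let $h_1$ merge all states, and let $h_2$ merge only $u$ and $u'$. Then $h_2$ is exact in $M_0$. In both MDPs, $h_1$ has no transition error, and its reward error lies between $b/(4H)$ and $b/(2H)$. This proves the first item.

Let $p$ give mass $1/(8N)$ to each action at $u'$, and spread the rest uniformly over the other six pairs. With probability at least $3/4$, no tuple starts at $u'$. We can therefore couple the datasets and the learner's randomness so that its two outputs agree with probability at least $3/4$. Hence, with probability at least $1/2$, the output under $M_1$ is a policy $\pi$ whose loss in $M_0$ is at most $\eta$. Fix such a policy.

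**The policy must keep paying.** In $M_0$, quitting at $u'$ is worth at most $H/2$. Paying until good is reached, and never again, is worth

$$\frac H2+\frac{\gamma b/4-b/16}{1-\gamma/2}\ \ge\ \frac H2+\frac b{16}.$$

Thus $g^*(u',\text{quit})\ge b/16$ in $M_0$.

Let $y_t$ be the probability that $\pi$ pays at each of its first $t$ steps when shown the state $u'$ at every step, with $y_0=1$. This depends only on $\pi$, because the two MDPs have the same rewards. Put $T=1+\lfloor\log_4(b/(32\eta))\rfloor$. Applying (1) in $M_0$ from $u'$ gives

$$\eta\ \ge\ \frac b{16}\sum_{t<T}\Big(\frac\gamma2\Big)^t(y_t-y_{t+1})\ \ge\ \frac b{16}\,4^{1-T}(1-y_T)\ \ge\ 2\eta(1-y_T).$$

Therefore $y_T\ge1/2$.

**The payments are wasted in $M_1$.** There $g^*(u',\text{pay})=b/16$, so the regret from $u'$ is at least

$$\frac b{32}\sum_{t<T}\gamma^t\ \ge\ \frac{bH}{32}\big(1-e^{-T/H}\big)\ \ge\ \frac b{64}\min\{T,H\}.$$

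If $\pi$ is stationary, it pays with probability $y_1\ge y_T\ge1/2$ at every step, so its regret is at least $Hb/32$. □
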